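# OVERSTATING THE DIMENSION REPAIRS SMOOTHED FUNCTIONAL INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The functional inverse regression of Ferré and Yao (2005) avoids inverting the covariance operator of the regressor, but is in general inconsistent when run with the true dimension. We ask what it estimates when the dimension is overstated. The surplus eigenvectors of the kernel estimate, although created by noise, converge to principal components of a projection of the regressor. As a result the dimension selected by the original criterion diverges, and the leading estimated directions become consistent. With enough undersmoothing they attain the minimax rate, without eigenvalue spacing or regularity of the inverse regression curve. For Gaussian regressors we expand the loss into three terms with exact constants. One term vanishes precisely when the original method is consistent, and otherwise it yields a sharp threshold for the bandwidth.

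*Key words and phrases:* Dimension reduction, functional data analysis, inverse regression, minimax rate, overspecification, undersmoothing.

## 1. Introduction

When Ferré and Yao (2005) predicted the fat content of meat from the Tecator spectra, their criterion selected ten directions. Their Functional Inverse Regression (FIR) then predicted as well as a method that first projects the curves on ten principal components, and the two sets of eigenvalues almost coincided. This success is puzzling, since FIR is now known to be inconsistent.

The model is
$$Y=g(\langle\theta_1,X\rangle,\dots,\langle\theta_D,X\rangle,\varepsilon),\tag{1}$$
where $X$ takes values in a Hilbert space and $\varepsilon$ is independent of $X$. The Effective Dimension Reduction (EDR) space $E_D$ is the span of the $\theta_d$. Let $\Gamma$ and $\Gamma_e$ be the covariance operators of $X$ and $E(X|Y)$. Under the conditions of Li (1991), the range of $\Gamma_e$ is $\Gamma E_D$. FIR looks for its directions in the span of the first $D$ eigenvectors of a kernel estimate $\hat\Gamma_e$, so it converges to $\Gamma E_D$. The difficulty was found by Forzani and Cook (2007). Cook, Forzani and Yao (2010) gave necessary and sufficient conditions for consistency, which amount to $\Gamma E_D=E_D$.

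Consistent methods regularize $\Gamma$ explicitly. For truncation at principal components (Ferré and Yao (2003)), Chen, Tian, Huang, Lin and Liu (2023) proved that the rate of Hall and Horowitz (2007) is attained and is minimax. Li and Hsing (2010) used principal component scores to test for $D$. In the multivariate setting, Cook, Li and Chiaromonte (2007) avoided inversion by enlarging an initial subspace with powers of the covariance matrix.

The negative results on FIR concern the true $D$. We ask what the same algorithm estimates when it is given a dimension $q>D$. Since $\Gamma_e$ has rank $D$, the additional eigenvectors of $\hat\Gamma_e$ come from noise alone. We show that this noise supplies the missing regularization.

In Section 3 we find the limits of the surplus eigenvectors. Because they are stable, the criterion used to select the dimension treats them as signal. Section 4 contains the main results: consistency for slowly diverging, possibly data-driven, values of $q$; a condition for the minimax rate; and an exact expansion showing that this condition is sharp. Section 5 gives the algorithm and examples. Proofs are in Section 6.

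## 2. The Model

Let $H$ be a separable Hilbert space of infinite dimension and let $X$ be centered. We write $\|\cdot\|$ for the norm of $H$ and the operator norm, $\|\cdot\|_{hs}$ for the Hilbert-Schmidt norm, and $|\cdot|$ for the Euclidean norm. Put $\|v\|_\Gamma^2=\langle\Gamma v,v\rangle$. The eigenvalues of $\Gamma$ are $\delta_1\ge\delta_2\ge\cdots$, with eigenvectors $u_j$. The letters $c,C$ denote positive constants.

**(A-1)** $\Gamma$ is injective with finite trace, and $E\langle X,v\rangle^4\le C\|v\|_\Gamma^4$ for all $v$.

Take the $\theta_d$ to be $\Gamma$-orthonormal. Define $\Theta:\mathbb R^D\to H$ by $\Theta x=\sum_dx_d\theta_d$, and set
$$B=\Gamma\Theta,\qquad U=\Theta^*X,\qquad Z=X-BU,\qquad M=\mathrm{Var}(E(U|Y)).$$
Then $B^*\Theta=I$, $\Theta^*Z=0$, and $Z$ has covariance $\Sigma=\Gamma-BB^*$. The linearity and coverage conditions read as follows.

**(A-2)** $E(Z|U)=0$, and the eigenvalues $\alpha_1\ge\dots\ge\alpha_D$ of $M$ are positive.

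By (1), $E(Z|U,Y)=0$. Hence $\Gamma_e=BMB^*$, whose range is $S=\Gamma E_D$. Let $Q$ be the orthogonal projector on $S^\perp=\ker B^*$. The positive eigenvalues of $Q\Gamma Q$ are $\mu_1\ge\mu_2\ge\cdots$, with eigenvectors $w_j$.

## 3. The Surplus Eigenvectors of the Conditional Covariance Estimate

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample, with empirical covariance operator $\Gamma_n$. FIR centers the curves and computes
$$\hat\Gamma_e=\frac1n\sum_{k=1}^n\hat r_k\otimes\hat r_k,\qquad \hat r_k=\sum_{i=1}^nW_{ki}(X_i-\bar X),\tag{2}$$
where the matrix $W$ depends only on the responses. With $J=I-n^{-1}\mathbf 1\mathbf 1'$, put
$$A=JW'WJ,\qquad m=\mathrm{tr}\,A,\qquad \omega=\max_{k,i}W_{ki}.$$
The observable number $m$ is the number of degrees of freedom of the smoother. Limits of random quantities are in probability throughout. The next assumption is modelled on Stone (1977).

**(A-3)** (i) $W$ is nonnegative, with row sums at most $1$ and column sums at most $C$.
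(ii) $\omega\to0$, $m\to\infty$ and $n\omega/m^2\to0$.
(iii) $n^{-1}\sum_{k,i}|W_{ki}-W_{ik}|\to0$, and $n^{-1}\sum_k\{\sum_iW_{ki}\phi(Y_i)-\phi(Y_k)\}^2\to0$ whenever $E\phi(Y)^2<\infty$.

It follows that $\|W\|+\|A\|\le C$ and $m/n\le\omega\to0$.

**(A-4)** One of the following holds.
(a) $E(Z\otimes Z|Y)=\Sigma$, and $E(\langle Z,v\rangle^4|Y)\le C\|v\|_\Gamma^4$ for all $v$.
(b) $\max_iA_{ii}\le Cm/n$ and $\sum_i(A_{ii}-m/n)^2\le Cm/n$.

Case (a) includes Gaussian regressors. Case (b) puts no further condition on $X$.

Let $K$ be a bounded even density on $[-1,1]$, bounded away from zero near the origin. Let $h\to0$ and $nh\to\infty$. We have three smoothers in mind.

- **(K)** The weights of Ferré and Yao (2005), $W_{ki}=K((Y_i-Y_k)/h)/\{nh\max(\hat f(Y_k),e_n)\}$, where $\hat f$ is the kernel density estimate. Here $Y$ has a uniformly continuous density $f$, and $e_n\to0$, $h/e_n\to0$, $nhe_n\to\infty$.
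- **(R)** The same weights, untrimmed, with each $Y_i$ replaced by its rank divided by $n$.
- **(S)** Averaging within slices of $\lfloor nh\rfloor$ consecutive order statistics, the last slice absorbing the remainder.

For (R) and (S) we only require $Y$ to have no atoms. Case (K) covers all the sequences $h,e_n$ that Ferré and Yao allow for a second-order kernel.

**Proposition 3.1.** *The three smoothers satisfy* (A-3), *with $1/m=O_p(h)$. The smoothers* (R) *and* (S) *satisfy* (A-4)(b). *For these two, and for* (K) *when $Y$ is bounded, $m$ and $\mathrm{tr}\,A^2$ have exact order $1/h$ in probability.*

Let $(\hat\lambda_j,\hat w_j)$ be the eigenelements of $\hat\Gamma_e$, in decreasing order. Let $V_q$ be the span of $\hat w_1,\dots,\hat w_q$, with projector $\hat\Pi_q$.

**Theorem 3.1.** *Under* (A-1) *to* (A-4), *$\|\hat\Gamma_e-\Gamma_e\|\to0$ and*
$$\Big\|\frac nm\hat\Gamma_e(I-\hat\Pi_D)-Q\Gamma Q\Big\|\to0 .$$
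*In particular $n\hat\lambda_{D+j}/m\to\mu_j$, and $\hat w_{D+j}\to w_j$ up to sign when $\mu_j$ is simple.*

It is classical that within-slice variation biases the sliced estimate (Hsing and Carroll (1992), Zhu and Ng (1995)). For standardized normal vectors this bias is isotropic on $S^\perp$, and the surplus eigenvectors are unstable. The criterion of Ferré (1998) exploits that instability. FIR does not standardize, so the instability disappears. The version of the criterion proposed for FIR is, with empirical eigenelements inserted,
$$\hat R(q,d)=\frac1{nq}\sum_{i=1}^q\sum_{j=q+1}^d\frac{\widehat{\mathrm{Var}}(\langle\hat r,\hat w_i\rangle\langle\hat r,\hat w_j\rangle)}{(\hat\lambda_i-\hat\lambda_j)^2},$$
where the variance is taken over $\hat r_1,\dots,\hat r_n$.

**Theorem 3.2.** *Assume* (A-1) *to* (A-4), *and that the positive eigenvalues of $\Gamma_e$ and of $Q\Gamma Q$ are simple. Then $\sup_d\hat R(q,d)\to0$ for every fixed $q$. Hence, for any fixed $t>0$, the selected dimension $\inf\{q:\sup_d\hat R(q+1,d)>t\}$ tends to infinity.*

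## 4. Estimation of the EDR Space

Run the last two steps of FIR with $q$ in place of $D$. That is, with $\hat\Gamma_{e,q}=\hat\Pi_q\hat\Gamma_e\hat\Pi_q$ and $^+$ the Moore-Penrose inverse, take the eigenelements $(\hat\alpha_j,\hat\gamma_j)$ of $(\Gamma_n^{1/2}\hat\Gamma_{e,q}^+\Gamma_n^{1/2})^+$ and put $\hat\beta_j=\hat\alpha_j\hat\Gamma_{e,q}^+\Gamma_n^{1/2}\hat\gamma_j$. Then $\Gamma_n^{1/2}\hat\beta_j=\hat\gamma_j$, so the $\hat\beta_j$ are the $\Gamma_n$-orthonormal solutions in $V_q$ of
$$\langle\hat\Gamma_e\hat\beta_j,v\rangle=\hat\alpha_j\langle\Gamma_n\hat\beta_j,v\rangle\quad(v\in V_q),\qquad\hat\alpha_1\ge\dots\ge\hat\alpha_q.\tag{3}$$
Let $\hat E$ be the span of $\hat\beta_1,\dots,\hat\beta_D$. We use the losses
$$L=\sum_{d=1}^D\min_{\beta\in\hat E}\|\theta_d-\beta\|^2,\qquad L_\Gamma=\sum_{d=1}^D\min_{\beta\in\hat E}\|\theta_d-\beta\|_\Gamma^2 .$$
The first has the order of the squared distance between the projectors on $\hat E$ and $E_D$. The second is $D(1-R^2)$, where $R^2$ is the squared trace correlation.

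No fixed $q$ gives $L\to0$ unless $E_D$ lies in a finite-dimensional invariant subspace of $\Gamma$ (see Section 6.3). We therefore let $q$ grow. Put $N_q=\sum_j\delta_j/(\delta_j+\delta_q)$.

**(A-5)** The nonrandom sequence $q$ tends to infinity. Either $N_q^2/m\to0$, or $X$ is Gaussian and $N_q\log N_q/m\to0$.

**Theorem 4.1.** *Assume* (A-1) *to* (A-5). *Run FIR with any data-dependent dimension $\hat q\le q$ such that $\hat q\to\infty$. Then*
$$L_\Gamma\to0,\qquad \hat\alpha_d\to\alpha_d\quad(d\le D),\qquad \max_{D<j\le\hat q}\Big|\frac nm\hat\alpha_j-1\Big|\to0 .$$
*If also $N_q/(n\delta_q)\to0$, then $L\to0$.*

This applies to the dimension of Theorem 3.2, capped at $q$. The failure of the criterion thus corrects the failure of the estimator. Moreover, all surplus eigenvalues lie near the known level $m/n$, so $\hat D=\#\{j:\hat\alpha_j>2m/n\}$ equals $D$ with probability tending to one.

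For explicit rates we use the following condition.

**(A-6)** $\delta_j\asymp j^{-a}$ and $|\Theta^*u_j|\le Cj^{-b}$, with $a>1$ and $b>1/2$.

**Theorem 4.2.** *Under* (A-1) *to* (A-5), *FIR with dimension $q$ satisfies*
$$L+\frac{L_\Gamma}{\delta_q}=O_p\Big(\sum_{j:\,\delta_j<2\delta_q}|\Theta^*u_j|^2+\frac{\delta_qN_q}m\sum_j\frac{|\Theta^*u_j|^2}{\delta_j+\delta_q}+\frac{N_q}{n\delta_q}\Big).\tag{4}$$
*Under* (A-6) *the right side is $O_p(r_n)$, where*
$$r_n=q^{1-2b}+\frac{q^{1-a}}m+\frac{q^{1+a}}n .\tag{5}$$
*If moreover $q\asymp n^{1/(a+2b)}$ and $1/m=O_p(n^{-(2b-a)/(2b+a)})$, then*
$$L=O_p\big(n^{-(2b-1)/(a+2b)}\big),\qquad L_\Gamma=O_p\big(n^{-(a+2b-1)/(a+2b)}\big).\tag{6}$$

The rates (6) are minimax; the standard lower bound is recalled in Section 6.5. The single choice $h=n^{-1}\log n$, with $e_n=(\log n)^{-1/2}$ in case (K), meets the conditions on $m$ for every $(a,b)$.

Chen et al. (2023) obtain the first rate in (6) for truncation at principal components. They assume $b>a/2+1$, the spacing $\delta_j-\delta_{j+1}\ge cj^{-a-1}$, and a stability condition on $E(X|Y=y)$. None of the three is needed here. On the other hand, they bound the kurtosis only along the $u_j$, and they need no upper bound on $\delta_j$.

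The middle term of (5) is not an artifact of the proof. When $2b>a+1$, define
$$\chi=\sum_{d}\|\Gamma^{-1/2}\theta_d\|^2-\sum_{d,d'}\langle\theta_d,\theta_{d'}\rangle^2 .$$
Bessel's inequality for the orthonormal vectors $\Gamma^{1/2}\theta_{d'}$ shows that $\chi\ge0$, with equality if and only if $\Gamma E_D=E_D$. Thus $\chi$ measures the failure of the condition of Cook, Forzani and Yao.

**Theorem 4.3.** *Assume* (A-1) *to* (A-6). *Suppose that $X$ is Gaussian, $j^a\delta_j$ converges, and $q^{1+a}/n\to0$. If $2b>a+1$, then*
$$L=\sum_{j>q}|\Theta^*u_j|^2+\chi\,\frac{\mathrm{tr}\,A^2}{m^2}\sum_{j>q}\delta_j+\frac1n\sum_{d=1}^D\frac{1-\alpha_d}{\alpha_d}\sum_{j\le q}\frac1{\delta_j}+o_p(r_n).\tag{7}$$
*If $2b\le a+1$, the same holds with the middle term omitted.*

The outer terms are a truncation bias and a variance, and the factor involving the $\alpha_d$ is familiar from Li (1991). The middle term arises because FIR learns the principal components from, in effect, $m^2/\mathrm{tr}\,A^2$ curves instead of $n$. For principal component regression, Wahl (2018) gives upper bounds on the analogous cost of estimating the components. There the cost does not affect the optimal rate, whereas here it can dominate.

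**Corollary 4.1.** *In Theorem 4.3 suppose that $2b>a+1$, $\Gamma E_D\ne E_D$, $\alpha_D<1$ and $\sum_{j>q}|\Theta^*u_j|^2\asymp q^{1-2b}$. Use* (R), (S), *or* (K) *with a bounded response. Then $L$ has exact order*
$$q^{1-2b}+hq^{1-a}+q^{1+a}/n$$
*in probability. It attains the rate in* (6) *if and only if*
$$q\asymp n^{1/(a+2b)}\qquad\text{and}\qquad h=O\big(n^{-(2b-a)/(2b+a)}\big).$$

This follows at once from (7) and Proposition 3.1. The smoother the EDR directions, the more the inverse regression must be undersmoothed. We make no claim for dimensions $q$ outside the range of Theorem 4.3.

## 5. Applications

### 5.1. Algorithm

1. Compute (2) with a small bandwidth. Use ranks unless (A-4)(a) is credible.
2. Choose a large $q$, small relative to $m$ in the sense of (A-5).
3. Solve (3).
4. Keep the directions with $\hat\alpha_j>2m/n$.

### 5.2. Brownian regressors

Let $X$ be Brownian motion on $[0,1]$. Then $\delta_j=\{(j-\frac12)\pi\}^{-2}$ and $u_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$.

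Take $D=1$ and $\theta_1(t)=\sqrt{15/2}\,t$. Then $\langle\theta_1,u_j\rangle^2=15\delta_j^2$ and $\chi=15/2-(5/2)^2=5/4$. With $m+1$ slices, $A$ is a projector of rank $m$. For any link with $0<\alpha_1<1$, (7) becomes
$$L=(1+o_p(1))\Big(\frac5{\pi^4q^3}+\frac5{4\pi^2qm}+\frac{1-\alpha_1}{\alpha_1}\,\frac{\pi^2q^3}{3n}\Big).$$

Ferré and Yao (2005) simulated the space spanned by $(2t-1)^3+1$ and $1-\cos2\pi t$. Integration by parts gives $a=b=2$, with a tail of exact order $q^{-3}$. Every function in the range of $\Gamma$ has zero derivative at $1$, and the first direction does not, so $\chi>0$. In the setting of Corollary 4.1, the optimal order $n^{-1/2}$ therefore requires $h=O(n^{-1/3})$. Their assumptions impose $h\gg n^{-1/4}$. The order of $L$ is then at least
$$h/q+q^3/n\ge h^{3/4}n^{-1/4}\gg n^{-7/16}.$$

### 5.3. Spectrometric data

By Theorem 3.1, an overstated FIR works in a space made mostly of principal components. This suggests why its output for the Tecator data resembled that of the truncated method, and why the value ten need not be the structural dimension. This is an interpretation only, as we have not reanalysed the data.

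## 6. Appendix: Technical Results

### 6.1. Proof of Proposition 3.1

Put $A^0=W'W$. Under (A-3)(i), the entries of $A-A^0$ are $O(1/n)$. Hence $m=\mathrm{tr}\,A^0+O(1)$ and $\|A\|_{hs}=\|A^0\|_{hs}+O(1)$. Also $\mathrm{tr}\,A^2\le Cm$. Since $\|W\|\le C$, it suffices to check the last part of (iii) on a dense class of functions.

*Case* (K). Suppose $K\ge c$ on $[-t_0,t_0]$. If $Y_k$ lies in an interval of length $t_0h$ that contains $n'$ responses, then $\max_iW_{ki}\le C/n'$. Covering $[Y_i-h,Y_i+h]$ by such intervals bounds the column sums. If $Y$ is bounded, covering its support gives $m\le C/h$.

Fix a small $t>0$. Call $i$ good if $f(Y_i)\ge t$ and $|\hat f(Y_i)/f(Y_i)-1|\le t$. The expected fraction of bad indices has upper limit at most $\Pr(f(Y)<t)$, which tends to $0$ with $t$. For large $n$, good rows are untrimmed and sum to one. By uniform continuity of $f$, good pairs satisfy $|W_{ki}-W_{ik}|\le CtW_{ki}$. The other pairs have total weight at most $C$ times the number of bad indices. This proves (iii), using bounded uniformly continuous $\phi$.

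It also gives $\sum_{i,j}A^0_{ij}=|W\mathbf 1|^2=n(1+o_p(1))$. Since $f$ is bounded, $A^0$ has $O_p(n^2h)$ nonzero entries. The Cauchy-Schwarz inequality yields $1/\mathrm{tr}\,A^2=O_p(h)$, so $1/m=O_p(h)$. Finally $\omega\le C/(nhe_n)$, which gives (ii).

*Cases* (R) *and* (S). Order the sample by rank. The rows of $W$ sum to one, and its entries are $O(1/(nh))$ and vanish outside a band of width $O(nh)$. This gives (i) and $m\le C/h$. The same Cauchy-Schwarz argument gives $\mathrm{tr}\,A^2\ge c/h$, and (ii) follows.

Apart from $O(nh)$ indices at the ends, $W$ is symmetric and $A^0_{ii}$ has a common value $a_0$. As $m/n$ is the mean of the $A_{ii}$,
$$\sum_i(A_{ii}-m/n)^2\le\sum_i(A_{ii}-a_0)^2\le C/(nh)\le Cm/n .$$
Together with $A_{ii}\le C/(nh)$, this is (A-4)(b). For the last part of (iii), take $\phi$ to be a continuous function of the distribution function of $Y$, and apply the Glivenko-Cantelli theorem. ∎

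### 6.2. Decomposition and moment bounds

Put $\tau=n/m$, $T=\tau\hat\Gamma_e$ and $\tilde U_i=\sum_jA_{ij}U_j$. For $x\in\mathbb R^D$ define
$$\xi x=\frac1n\sum_i\langle\tilde U_i,x\rangle Z_i,\qquad \zeta x=\frac1n\sum_i\langle U_i-\bar U,x\rangle Z_i,$$
and let
$$M_n=\frac1n\sum_i\tilde U_iU_i',\qquad\Delta=\frac1m\sum_{i,j}A_{ij}Z_i\otimes Z_j-\Sigma,\qquad\Psi=\tau B\xi^*+\Delta .$$
Substituting $X_i=BU_i+Z_i$ in (2) gives
$$T=\tau(BM_nB^*+B\xi^*+\xi B^*)+\Sigma+\Delta .\tag{8}$$
The operators $\xi^*$, $\zeta^*$, $\Sigma$ and $\Delta$ vanish on $E_D$. Therefore
$$\hat\Gamma_e\Theta=BM_n+\xi,\qquad \Gamma=T-\Psi+(B-T\Theta)B^* .\tag{9}$$
Similarly, $\Gamma_n\Theta-\zeta$ takes values in $S$.

**Lemma 6.1.** *Under* (A-1) *to* (A-4), *for nonrandom $v,w$,*
$$E\{m\langle\Delta v,w\rangle^2\}+nE\langle(\Gamma_n-\Gamma)v,w\rangle^2\le C\|v\|_\Gamma^2\|w\|_\Gamma^2,$$
$$nE(|\xi^*v|^2+|\zeta^*v|^2)\le C\|v\|_\Gamma^2 .$$
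*Moreover $n^{-1}\sum_i|\tilde U_i-E(U_i|Y_i)|^2\to0$, and hence $M_n\to M$.*

*Proof.* Let $\|v\|_\Gamma=\|w\|_\Gamma=1$. By (A-1), $U$, $\langle Z,v\rangle$ and $\langle Z,w\rangle$ have bounded fourth moments. The bound for $\Gamma_n$ is the usual one for an empirical covariance.

Given the responses, the $Z_i$ are independent and centered. Put $s_i(v)=E(\langle Z_i,v\rangle^2|Y_i)$. The off-diagonal part of $\langle\Delta v,w\rangle$ has conditional second moment at most
$$\frac2{m^2}\sum_{i\ne j}A_{ij}^2s_i(v)s_j(w)\le\frac C{m^2}\sum_iA_{ii}\{s_i(v)^2+s_i(w)^2\},$$
because $(A^2)_{ii}\le CA_{ii}$. In case (a), $s_i\le1$. In case (b), $A_{ii}\le Cm/n$ and $Es_i^2\le C$. Either way this part satisfies the required bound.

The diagonal part is $m^{-1}\sum_iA_{ii}d_i$, where $d_i=\langle Z_i,v\rangle\langle Z_i,w\rangle-\langle\Sigma v,w\rangle$. In case (a) it is conditionally centered, with variance at most $C/m$. In case (b), write $A_{ii}=m/n+(A_{ii}-m/n)$. Then $m$ times its square is at most $2n\bar d^{\,2}+Cn^{-1}\sum_id_i^2$, which has bounded mean.

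The symmetric matrix $A$ has bounded absolute row sums, so $\sum_i|\tilde U_i|^4\le C\sum_i|U_i|^4$. Conditioning on all the $(U_i,Y_i)$ and then using the Cauchy-Schwarz inequality,
$$E|\xi^*v|^2=n^{-2}\sum_iE\{|\tilde U_i|^2\langle Z_i,v\rangle^2\}\le C/n .$$
The same argument applies to $\zeta$.

For arrays, write $x\simeq y$ if $n^{-1}\sum_i|x_i-y_i|^2\to0$. Matrices of bounded norm preserve this relation. Let $\mathbf u=(U_i)$ and $\mathbf e=(E(U_i|Y_i))$. Since $(W'W)_{ii}\le C\omega$, conditioning on the responses gives $W\mathbf u\simeq W\mathbf e$. By (A-3)(iii), $W\mathbf e\simeq\mathbf e$. The same assumption gives $W'\mathbf e\simeq W\mathbf e$, first for bounded functions and then by truncation. Finally $J\mathbf u\simeq\mathbf u$ and $J\mathbf e\simeq\mathbf e$. Thus $A\mathbf u\simeq\mathbf e$. ∎

### 6.3. Proofs of Theorems 3.1 and 3.2

Summing the bounds of Lemma 6.1 over the basis $(u_j)$ gives $\|\xi\|=O_p(n^{-1/2})$ and $\|\Delta\|=O_p(m^{-1/2})$. By (8), $\hat\Gamma_e\to\Gamma_e$, and so $\hat Q=I-\hat\Pi_D\to Q$.

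Put $\tilde B=B+\xi M_n^{-1}$. Since $\tau\|\xi\|^2\to0$, completing the square in (8) gives
$$T=\tau\tilde BM_n\tilde B^*+\Sigma+o_p(1).$$
The first term has rank $D$, so $\|\hat QT\|=O_p(1)$. Multiplying on the right by $\Theta$ and using $\tilde B^*\Theta=I$, we get $\|\hat Q\tilde B\|=O_p(1/\tau)$. Hence $\hat QT\hat Q=\hat Q\Sigma\hat Q+o_p(1)\to Q\Gamma Q$. This proves Theorem 3.1.

For Theorem 3.2, Jensen's inequality gives
$$\max_k\|\hat r_k\|^4\le\omega\sum_i\|X_i-\bar X\|^4=o_p(m^2).$$
For each $i$, the variances in $\hat R$ sum over $j$ to at most
$$n^{-1}\sum_k\langle\hat r_k,\hat w_i\rangle^2\|\hat r_k\|^2\le\hat\lambda_i\max_k\|\hat r_k\|^2 .$$
Therefore
$$\sup_d\hat R(q,d)\le\frac{\max_k\|\hat r_k\|^2}{n\hat\lambda_q(1-\hat\lambda_{q+1}/\hat\lambda_q)^2}.$$
By Theorem 3.1, the denominator exceeds $cm$ with probability tending to one. ∎

We also justify the claim made in Section 4 about fixed $q$. By Theorem 3.1, $L\to0$ forces $E_D\subset V_\infty$, where $V_\infty$ is spanned by $S$ and finitely many $w_j$. Then $S\subset\Gamma V_\infty$. Since $\Gamma w_j-\mu_jw_j\in S$, these $w_j$ also lie in $\Gamma V_\infty$. Comparing dimensions gives $\Gamma V_\infty=V_\infty$.

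### 6.4. Proof of Theorem 4.1

We measure perturbations relative to $\Gamma+\lambda I$, a device from regularized regression (Caponnetto and De Vito (2007)). Put $\lambda=\delta_q$, $G=(\Gamma+\lambda I)^{-1/2}$, and
$$\|v\|_\lambda^2=\|v\|_\Gamma^2+\lambda\|v\|^2,\qquad\|v\|_*^2=\|v\|_\lambda^2+\tau|B^*v|^2 .$$
Write $V=V_q$, $\hat\Pi=\hat\Pi_q$, $P=I-\hat\Pi$, $V_0=V\cap S^\perp$ and $t_q=\tau\hat\lambda_q$. Define
$$\rho=\|P\Theta\|_{hs},\qquad\sigma=\|G\Theta\|_{hs},\qquad\nu=\|G\xi\|+\|G\zeta\|,$$
$$\eta=\|G\Delta G\|+\|G(\Gamma_n-\Gamma)G\|+\sqrt\tau\,\nu+\|M_n-M\|+\tau^{-1}+\sqrt\lambda\,(1+\sigma).$$

**Lemma 6.2.** *Under* (A-1) *to* (A-5), *$\nu^2=O_p(N_q/n)$ and $\eta\to0$. The quantity $\eta$ also tends to zero when computed at $\hat q$.*

*Proof.* We have $\sum_j\|Gu_j\|_\Gamma^2=N_q$. Lemma 6.1 therefore gives the bound on $\nu$, so that $\tau\nu^2=O_p(N_q/m)$. It also shows that the first two terms of $\eta$ are $O_p(N_q/\sqrt m)$.

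In the Gaussian case we use Theorem 4 of Koltchinskii and Lounici (2017). For i.i.d. centered Gaussian vectors $g_i$ with covariance $\Lambda$, it gives
$$E\Big\|\sum_{i\le k}(g_i\otimes g_i-\Lambda)\Big\|\le C\big(\sqrt{k\|\Lambda\|\,\mathrm{tr}\Lambda}+\mathrm{tr}\Lambda\big).$$
The $Z_i$ are now independent of $A$. If $a_i$ are the eigenvalues of $A$, then $mG\Delta G$ is conditionally distributed as
$$\int_0^{\|A\|}\sum_{i:\,a_i>t}(g_i\otimes g_i-\Lambda)\,dt,\qquad\Lambda=G\Sigma G .$$
Here $\|\Lambda\|\le1$, $\mathrm{tr}\Lambda\le N_q$ and $\int\#\{i:a_i>t\}\,dt=m$. Thus $\|G\Delta G\|=O_p(\sqrt{N_q/m})$. The same inequality bounds the second term of $\eta$.

By dominated convergence, $\sqrt\lambda(1+\sigma)\to0$ as $\lambda\to0$. The other terms of $\eta$ are nondecreasing in $q$, which proves the last assertion. ∎

The next two lemmas are deterministic. They hold whenever $\eta$ is below a small constant, and their constants do not depend on $n$ or $q$.

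**Lemma 6.3.** (i) $|t_q/\lambda-1|\le C\eta$. (ii) $\|v\|_*^2\le C\langle(T+\lambda I)v,v\rangle$ *for all $v$.* (iii) $\|v\|_\lambda\le C\|v\|_\Gamma$ *for $v\in V$.*

*Proof.* We have $2\tau|B^*v||\xi^*v|\le\eta\|v\|_*^2$. So (8) gives
$$\langle Tv,v\rangle\ge(\alpha_D-3\eta)\tau|B^*v|^2+\|v\|_\Gamma^2-2\eta\|v\|_\lambda^2 .$$
This proves (ii). Restricting to the span of $u_1,\dots,u_q$ gives $t_q\ge(1-4\eta)\lambda$.

Put $v^\circ=v-\Theta B^*v$, which lies in $S^\perp$. By (8),
$$\langle Tv^\circ,v^\circ\rangle=\langle(\Sigma+\Delta)v,v\rangle\le\|v\|_\Gamma^2+\eta\|v\|_\lambda^2 .\tag{10}$$
On the closed span of $u_q,u_{q+1},\dots$, the right side is at most $(1+2\eta)\lambda\|v\|^2$, and $\|v-v^\circ\|\le C\lambda\|v\|$. There the map $v\mapsto v^\circ$ is the restriction of an invertible operator on $H$, so its image has codimension $q-1$. The min-max principle completes (i).

For $v\in V$ we have $\|v\|\le\|\hat\Pi v^\circ\|+C\|v\|_\Gamma$ and $t_q\|\hat\Pi v^\circ\|^2\le\langle Tv^\circ,v^\circ\rangle$. By (i) and (10),
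$$\lambda\|v\|^2\le C\|v\|_\Gamma^2+C\eta\|v\|_\lambda^2,$$
which gives (iii). ∎

Define $\psi(w)^2=\tau|\xi^*w|^2+\|G\Delta w\|^2$. Then
$$|\langle\Psi w,v\rangle|\le\psi(w)\|v\|_*,\qquad\psi(w)\le\eta\|w\|_\lambda .\tag{11}$$
Since $\|TP\|\le t_q$, Lemma 6.3 gives the first of the following bounds. The other two follow by duality:
$$\|Pv\|_*\le C\sqrt\lambda\|Pv\|,\qquad\|Pv\|\le C\sqrt\lambda\|Gv\|,\qquad\|P\Psi w\|\le C\sqrt\lambda\,\psi(w).\tag{12}$$
In particular $\rho\le C\sqrt\lambda\sigma\le C\eta$.

The next lemma is an error bound of Rayleigh-Ritz type for (3). Put $\Xi=\xi M^{-1}-\zeta$.

**Lemma 6.4.** *We have $\hat\alpha_d=\alpha_d+O(\eta)$ for $d\le D$, and $\tau\hat\alpha_j=1+O(\eta)$ for $D<j\le q$. The space $\hat E$ is the range of $\hat\Theta=\hat\Pi\Theta+\Phi$, where $\Phi:\mathbb R^D\to V_0$ satisfies, for $|x|=1$ and $v\in V_0$,*
$$\|\Phi x\|_\lambda\le C(\nu+\eta\sqrt\lambda\rho),\qquad|\langle\Gamma\Phi x-\Xi x,v\rangle|\le C\eta(\nu+\sqrt\lambda\rho)\|v\|_\lambda .\tag{13}$$
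*Consequently*
$$L_\Gamma+\lambda L\le C(\lambda\rho^2+\nu^2).\tag{14}$$

*Proof.* By (8), $\|G(\hat\Gamma_e-\Gamma_e)G\|\le C\eta$. By Lemma 6.3(iii), the Rayleigh quotient of (3) on $V$ equals
$$\langle MB^*v,B^*v\rangle/\|v\|_\Gamma^2+O(\eta).$$
Now $|B^*v|\le\|v\|_\Gamma$, and $\|\hat\Pi\Theta x-\Theta x\|_\lambda\le C\eta|x|$ by (12). The min-max principle gives $\hat\alpha_d=\alpha_d+O(\eta)$.

By the first display in the proof of Lemma 6.3, the quotient is at least $(1-C\eta)/\tau$ on $V$. By (10) it is at most $(1+C\eta)/\tau$ on $V_0$, which has codimension at most $D$ in $V$. This settles the remaining eigenvalues.

Since $B^*\hat\Pi\Theta=I+O(\eta)$, for $d\le D$ we can write $\hat\beta_d=\hat\Pi\Theta x_d+v_d$, with $v_d\in V_0$ and $|x_d|\le C$. Let $v\in V_0$ and $e=P\Theta x_d$. Then
$$\langle\hat\Gamma_e\hat\Pi\Theta x_d,v\rangle=\langle\xi x_d,v\rangle,\qquad\langle\Gamma_n\hat\Pi\Theta x_d,v\rangle=\langle\zeta x_d,v\rangle-\langle\Gamma_ne,v\rangle .$$
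By (9), $\Gamma v=Tv-\Psi v$, and $Tv\in V$ is orthogonal to $e$. So (11) and (12) give $|\langle\Gamma_ne,v\rangle|\le C\eta\sqrt\lambda\rho\|v\|_\lambda$. Equation (3) becomes
$$\langle\Gamma v_d,v\rangle=\langle(\hat\alpha_d^{-1}\xi-\zeta)x_d,v\rangle+O(\eta)(\|v_d\|_\lambda+\sqrt\lambda\rho)\|v\|_\lambda .\tag{15}$$
Taking $v=v_d$ and using Lemma 6.3(iii), we get $\|v_d\|_\lambda\le C(\nu+\eta\sqrt\lambda\rho)$.

Thus $\|\hat\beta_d-\Theta x_d\|_\lambda=O(\eta)$, and the $x_d$ are orthonormal up to $O(\eta)$. Testing (3) against $\hat\Pi\Theta x$ gives $Mx_d=\hat\alpha_dx_d+O(\eta)$, that is, $\hat\alpha_d^{-1}x_d=M^{-1}x_d+O(\eta)$. Define $\Phi x_d=v_d$. Then (13) follows from (15). Finally (14) follows from (12), (13) and $\hat\Theta-\Theta=\Phi-P\Theta$. ∎

To prove Theorem 4.1, apply Lemmas 6.2 and 6.4 at $\hat q$. They give the statements on eigenvalues, together with $L_\Gamma\le C\eta^2$ and $L\le C(\eta^2+\nu^2/\lambda)$. The ratio $\nu^2/\lambda$ at $\hat q$ is at most its value at $q$, which is $O_p(N_q/(n\delta_q))$. ∎

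### 6.5. Proof of Theorem 4.2

By (14) and Lemma 6.2, it remains to bound $\rho$. The first identity in (9) gives $PB=(\tau^{-1}TP\Theta-P\xi)M_n^{-1}$. Put $R=P(B-T\Theta)$. The second identity in (9), together with (12), yields
$$P\Gamma=TP-P\Psi+RB^*,\qquad\|R\|\le C(\lambda\rho+\sqrt\lambda\nu).\tag{16}$$

Let $\theta$ be one of the $\theta_d$. Write $\theta=\theta^-+\theta^+$, where $\theta^-$ is its projection on the $u_j$ with $\delta_j\ge2\lambda$. Apply (16) successively to $\Gamma^{-1}\theta^-,\Gamma^{-2}\theta^-,\dots$. Since $\|TP\|\le3\lambda/2$, the remainder tends to zero, and
$$P\theta^-=\sum_{k\ge0}(TP)^k\big(R\Theta^*\Gamma^{-k}\theta^--P\Psi\Gamma^{-k-1}\theta^-\big).\tag{17}$$
The terms containing $R$ have total norm at most $C\|R\|$. By (12), the others have total norm at most
$$C\sqrt\lambda\sum_{k\ge0}(3\lambda/2)^k\psi(\Gamma^{-k-1}\theta^-).$$
Lemma 6.1 gives
$$E\{\sqrt m\,\psi(\Gamma^{-k-1}\theta^-)\}\le C\sqrt{N_q}\,\|\Gamma^{-k-1/2}\theta^-\|\le C\sqrt{N_q}\,(2\lambda)^{-k}\sigma .\tag{18}$$
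Therefore
$$\|P\theta^-\|\le O_p\big(\sigma\sqrt{\lambda N_q/m}\big)+C(\lambda\rho+\sqrt\lambda\nu).\tag{19}$$
Add $\|P\theta^+\|\le\|\theta^+\|$, sum over $d$, and absorb $C\lambda\rho$ on the left. With (14), this proves (4).

Under (A-6), $N_q\asymp q$ and $\|\theta^+\|^2\le Cq^{1-2b}$. Further, $\sigma^2$ is $O(1)$, $O(\log q)$ or $O(q^{a+1-2b})$ according as $2b$ is greater than, equal to or less than $a+1$. In the first case the middle term of (4) is $O(q^{1-a}/m)$. In the other two it is $o_p(q^{1-2b})$, since $q\log q/m\to0$. This proves the bound $O_p(r_n)$, and (6) follows. ∎

For optimality, take $X$ Gaussian, $Y=\langle\theta,X\rangle+\varepsilon$ with standard normal noise, and $k\asymp n^{1/(a+2b)}$. Let $\theta$ range over the $\Gamma$-normalized versions of
$$\delta_1^{-1/2}u_1+c_0k^{-b}\sum_{j=k+1}^{2k}\pm u_j .$$
The Kullback-Leibler divergences between the laws of the samples are at most $Cc_0^2k$. By the Varshamov-Gilbert lemma, there are at least $2^{k/8}$ sign patterns that differ pairwise in at least $k/8$ places. The squared sines between the corresponding lines have order $k^{1-2b}$ for $\|\cdot\|$ and $k^{1-a-2b}$ for $\|\cdot\|_\Gamma$. For small $c_0$, Fano's inequality (Tsybakov (2009, Chapter 2)) shows that no estimator improves on (6) over this family. Our upper bound is uniform over it, because the law of $(U,Y)$ and the constants in the assumptions do not vary.

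### 6.6. Proof of Theorem 4.3

Here $r_n\asymp q^{1-2b}+\lambda q/m+q/(n\lambda)\to0$. We already know that $\rho^2=O_p(r_n)$ and $\nu^2=O_p(\lambda r_n)$. Let $F$ be the projector on the closed span of the $u_j$, $j>q$. We first show that $P$ can be replaced by $F$.

**Lemma 6.5.** *We have $\|(P-F)g\|=o_p(\sqrt{r_n})$ for $g=\theta^+$, and for any random $g$ such that*
$$E\{\langle g,u_j\rangle^2/r_n\}\le C\delta_j/(\lambda q)\quad\text{for all }j.\tag{20}$$

*Proof.* Fix $1<\kappa\le2$. Let $F_1,F_2,F_3$ be the spectral projectors of $\Gamma$ for $(\kappa\lambda,\infty)$, $[\lambda/\kappa,\kappa\lambda]$ and $(0,\lambda/\kappa)$. Multiplying (16) on the right by $\Gamma^{-1/2}F_1$, and using (11) and (12), gives
$$\|P\Gamma^{1/2}F_1\|\le\frac{t_q}{\kappa\lambda}\|P\Gamma^{1/2}F_1\|+C\eta\sqrt\lambda .$$

Let $T_V^{-1}$ be the inverse of $T$ on $V$, extended by zero. By (9),
$$\hat\Pi F_3=T_V^{-1}\Gamma F_3+T_V^{-1}\Psi F_3+(\hat\Pi\Theta-T_V^{-1}B)B^*F_3 .$$
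Lemma 6.3 gives $\|T_V^{-1}v\|_*\le C\lambda^{-1/2}\|v\|$, so the second term is $O(\eta)$ by (11). The third is also $O(\eta)$, since $\|B^*F_3\|\le\lambda\|F_3\Theta\|\le C\lambda^{3/2}\sigma$. Hence
$$\|\hat\Pi F_3\|\le\frac{\lambda}{\kappa t_q}\|\hat\Pi F_3\|+C\eta .$$

As $t_q/\lambda\to1$, both inequalities can be solved. Since $P-F=PF_1+(P-F)F_2-\hat\Pi F_3$, with probability tending to one we have, for all $g$,
$$\|(P-F)g\|\le\|F_2g\|+C_\kappa\eta\sqrt\lambda\|Gg\| .$$
Because $j^a\delta_j$ converges, $F_2$ has rank at most $C(\kappa-1)q$ for large $q$. For the vectors in the statement it follows that $E(\|F_2g\|^2/r_n)\le C(\kappa-1)$. They also satisfy $\lambda\|Gg\|^2=O_p(r_n)$. Let $n\to\infty$, and then $\kappa\downarrow1$. ∎

*Step 1: the distance from $E_D$ to $V$.* Lemma 6.5 gives $P\theta^+=F\theta+o_p(\sqrt{r_n})$. If $2b\le a+1$, then (19) gives $P\theta^-=o_p(\sqrt{r_n})$. In that case $\rho^2=\|F\Theta\|_{hs}^2+o_p(r_n)$.

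Suppose now that $2b>a+1$, so that $\|\Gamma^{-1/2}\theta\|<\infty$. In (17), the terms containing $R$ are $o_p(\sqrt{r_n})$. So is the sum of the other terms with $k\ge1$. This follows from the first inequality in (18), because $\lambda\|\Gamma^{-3/2}\theta^-\|\to0$ by dominated convergence.

Put $w=\Gamma^{-1}\theta^-$, so that $\|w\|_\Gamma\le C$. By (12), $\sqrt\tau\|PB\|\le C\sqrt\lambda$. Thus $\tau PB\xi^*w=O_p(\sqrt{\lambda/m})=o_p(\sqrt{r_n})$. The vector $\Delta w$ satisfies (20) by Lemma 6.1. We conclude that
$$P\theta=F\theta-F\Delta w+o_p(\sqrt{r_n}).\tag{21}$$

Let $z_i=\langle Z_i,w\rangle$, with variance
$$s^2=\|\Gamma^{-1/2}\theta^-\|^2-|\Theta^*\theta^-|^2 .$$
The sum of these variances over $\theta=\theta_1,\dots,\theta_D$ tends to $\chi$. If $s=0$, then $\Delta w=0$. Otherwise, Gaussian regression of $Z_i$ on $z_i$ shows that, given $A$ and $z$, the vector $\Delta w$ is distributed as
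$$\Big(\frac{z'Az}{ms^2}-1\Big)\Sigma w+\frac{|Az|}mZ^\dagger,\qquad Z^\dagger\sim N(0,\Sigma-s^{-2}\Sigma w\otimes\Sigma w).$$
The coefficient of $\Sigma w$ is $O_p(m^{-1/2})$, and $\|F\Sigma w\|\le s\sqrt\lambda$. So the first part contributes $o_p(\sqrt{r_n})$ to (21).

For the second part, $|Az|^2=s^2\,\mathrm{tr}\,A^2+O_p(\sqrt m)$. The covariance of $Z^\dagger$ is $\Gamma$ minus a nonnegative operator of rank at most $D+1$ that is dominated by $\Gamma$. Hence
$$\|FZ^\dagger\|^2=\sum_{j>q}\delta_j+O_p(\lambda\sqrt q),\qquad\langle F\theta,Z^\dagger\rangle=O_p(\sqrt\lambda\|F\theta\|).$$
When (21) is squared, the cross term between $F\theta$ and this part is therefore $O_p(r_n/\sqrt q)$. Summing over $d$ shows that $\rho^2$ equals the first two terms of (7), up to $o_p(r_n)$.

*Step 2: the error within $V$.* Fix a unit vector $x\in\mathbb R^D$. Put
$$g=\Xi x,\qquad y=\Gamma^{-1}(I-F)g,\qquad s_n=\sqrt{\lambda r_n}.$$
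By Lemma 6.1, both $y$ and $Fg/\lambda$ satisfy (20). Lemma 6.5 and (12) give
$$\|Py\|_\lambda=o_p(s_n),\qquad\|\hat\Pi Fg\|=o_p(\sqrt\lambda\,s_n).$$
Since $\Theta^*g=0$, we also have $|B^*y|=|\Theta^*Fg|\le C\sqrt\lambda\nu=o_p(s_n)$. The vector
$$y_0=\hat\Pi y-\hat\Pi\Theta(B^*\hat\Pi\Theta)^{-1}B^*\hat\Pi y$$
therefore lies in $V_0$ and satisfies $\|y-y_0\|_\lambda=o_p(s_n)$.

For $v\in V_0$, we have $\langle g-\Gamma y,v\rangle=\langle\hat\Pi Fg,v\rangle$. Combining this with (13) gives, uniformly in $v\in V_0$,
$$\langle\Gamma(\Phi x-y_0),v\rangle=o_p(s_n)\|v\|_\lambda .$$
Take $v=\Phi x-y_0$ and use Lemma 6.3(iii). We obtain $\|\Phi x-y\|=o_p(\sqrt{r_n})$.

Given all the $(U_i,Y_i)$, the vector $y$ is centered Gaussian with covariance
$$\frac{c_x}n(I-F)(\Gamma^{-1}-\Theta\Theta^*)(I-F),\qquad c_x=\frac1n\sum_i\langle M^{-1}\tilde U_i-U_i+\bar U,x\rangle^2 .$$
So $\|y\|^2=n^{-1}c_x\{\sum_{j\le q}\delta_j^{-1}+O_p(\sqrt q/\lambda)\}$. By Lemma 6.1, the sum of the $c_x$ over an orthonormal basis tends to
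$$E|M^{-1}E(U|Y)-U|^2=\mathrm{tr}\,M^{-1}-D .$$
Thus $\|\Phi\|_{hs}^2$ equals the third term of (7), up to $o_p(r_n)$.

*Step 3: conclusion.* Let $\Pi_{\hat E}$ be the orthogonal projector on $\hat E$. Since $\hat E\subset V$ and $\hat\Pi\Theta=\hat\Theta-\Phi$, Pythagoras' theorem gives
$$L=\rho^2+\|\Phi\|_{hs}^2-\|\Pi_{\hat E}\Phi\|_{hs}^2 .$$
We have $\hat\Theta\to\Theta$ and $|\Theta^*\Phi x|\le\sigma\|\Phi x\|_\lambda=O_p(\sigma s_n)=o_p(\sqrt{r_n})$. Hence $\|\Pi_{\hat E}\Phi\|\le C\|\hat\Theta^*\Phi\|=o_p(\sqrt{r_n})$, and (7) follows from Steps 1 and 2. ∎

## References

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **7**, 331-368.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777; *Statist. Sinica*, doi:10.5705/ss.202023.0396.

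Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235-238.

Cook, R. D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika* **94**, 569-584.

Ferré, L. (1998). Determining the dimension in sliced inverse regression and related methods. *J. Amer. Statist. Assoc.* **93**, 132-140.

Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475-488.

Ferré, L. and Yao, A. F. (2005). Smoothed functional inverse regression. *Statist. Sinica* **15**, 665-683.

Forzani, L. and Cook, R. D. (2007). A note on smoothed functional inverse regression. *Statist. Sinica* **17**, 1677-1681.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70-91.

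Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20**, 1040-1061.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110-133.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Li, Y. and Hsing, T. (2010). Deciding the dimension of effective dimension reduction space for functional and high-dimensional data. *Ann. Statist.* **38**, 3028-3062.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595-620.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

Zhu, L. X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5**, 727-736.
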